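\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\W}{\mathcal W}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\allowdisplaybreaks[4]

\begin{document}
\title{\bf A priori error estimates for stable generalized finite element discretization of optimal control on moving interfaces that change topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze a parabolic optimal control problem in which the control is the flux jump across a moving interface. The interface is the zero set of a prescribed smooth function inside a convex polygon or polyhedron. It may merge, split, appear or vanish at nondegenerate critical points. We discretize on a fixed quasi-uniform mesh by the stable generalized finite element method with exact integration, the backward Euler scheme and variational discretization. Let $\eps=h+\sqrt{\Delta t}$. Under boundedness, H\"older and Lipschitz conditions on the data, with no assumption on the solution and no relation between $h$ and $\Delta t$, the state and adjoint state converge in $L^2$, and the control in $L^1$, at the rate $\eps^2|\log\eps|$. In three dimensions the control also has this rate in $L^2$. In two dimensions it does so if the topology is constant or the coefficient contrast is close to one. In the remaining two-dimensional case its $L^2$ order exceeds $3/2$, and a pinch-off example shows that no order above $3/2$ holds for all contrasts.
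\end{abstract}

\section{\bf Introduction}
We study the optimal control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}J(y,u)=\frac12\int_0^T\!\!\int_\Omega(y-y_d)^2\,dxdt+\frac\alpha2\int_0^T\!\!\int_{\Gamma(t)}u^2\,dsdt
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(\beta\nabla y)=f&\text{in }Q\setminus\Sigma,\\
{[y]}=0,\quad[\beta\partial_{\mathbf n}y]=g+u&\text{on }\Sigma,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega .
\end{array}\right.
\end{equation}
Here $\alpha>0$, $\Omega\subset\mathbb R^d$ is a bounded convex polygon or polyhedron, $d\in\{2,3\}$, and $Q=\Omega\times(0,T)$. A function $\varphi\in C^\infty(\mathbb R^{d+1})$, positive on $\partial\Omega\times[0,T]$, defines the phases $Q^\pm=Q\cap\{\pm\varphi>0\}$ and the interface $\Sigma=\overline Q\cap\{\varphi=0\}\ne\emptyset$. Their sections at time $t$ are $\Omega^\pm(t)$ and $\Gamma(t)$. The coefficient $\beta$ equals a constant $\beta^\pm>0$ in $Q^\pm$. The spatial normal $\mathbf n$ points into $\Omega^+(t)$, and $[v]=v^--v^+$. We give $\Sigma$ the measure $ds\,dt$ and set
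$$U_{ad}=\{u\in L^2(\Sigma):u_a\le u\le u_b\text{ a.e. on }\Sigma\}.$$
The symbols $\nabla$ and $\nabla^2$ refer to the space variables. Our assumptions are the following.
\begin{itemize}
\item[(A1)] At every point of $\Sigma$ where $\nabla\varphi=0$, we have $0<t<T$, $\varphi_t\neq0$ and $\det\nabla^2\varphi\ne0$.
\item[(A2)] The source $f$ is bounded, $y_d$ is H\"older continuous on each of $Q^\pm$, and $y_0\in H^1_0(\Omega)$ is H\"older continuous. The functions $g$ and $u_a\le u_b$ are Lipschitz on $\overline Q$. We also allow $u_a\equiv-\infty$ and $u_b\equiv\infty$.
\end{itemize}
The points in (A1) are isolated and hence finite in number. We call them \emph{critical points}, and their times \emph{critical times}. They describe merging, pinch-off, the opening and closing of tunnels, and the birth and death of components; see the classification in \cite{OR25}.

Control on a stationary interface was studied for elliptic equations in \cite{WW}. The parabolic problem is due to Zhang, Zhao and Hou \cite{ZZH}, who combined the stable generalized finite element method (SGFEM) \cite{BB,ZZL} with the backward Euler scheme and variational discretization \cite{Hinze}. With
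$$\eps=h+\sqrt{\Delta t},\qquad L=|\log\eps|,$$
their estimate for a stationary interface in the plane is $O(\eps^{3/2})$. Their computations show order $\eps^2$. They close by suggesting the method for moving interfaces, without an analysis.

For equations without control, unfitted methods on smoothly moving interfaces were analyzed in \cite{LR,Zunino,Guo}. Olshanskii and Reusken \cite{OR25} gave the first error analysis on a domain that changes topology. Their bound is in the energy norm, assumes a smooth solution, and does not cover nondegenerate merging. Well-posedness on such domains is treated in \cite{OR26}. Problem \eqref{cost} needs a different estimate, because the control error is governed by the error of the adjoint state \emph{on the interface}. Bulk estimates and the trace inequality give only order $3/2$ there. Weighted duality gives nearly optimal boundary estimates for elliptic problems on fitted meshes \cite{APR,MW,LM}. We know of no such estimate on a moving unfitted interface.

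Our aim is to find the accuracy of the method of \cite{ZZH} on moving interfaces, including changes of topology. When $\Delta t<h^2$, we keep a node enriched for a time $h^2$ before and after its elements are cut. Under (A1) and (A2), on quasi-uniform meshes and with exact integration, we prove the following in Theorems \ref{main} and \ref{lower}.
\begin{itemize}
\item The errors of the state and adjoint state in $L^2(Q)$, and of the control in $L^1(\Sigma)$, are always $O(\eps^2L)$.
\item The control error in $L^2(\Sigma)$ is $O(\eps^2L)$ if $d=3$. The same holds if $d=2$ and either there is no critical point or $\beta^-/\beta^+$ is close to one.
\item In the remaining planar case this error is $O(\eps^{3/2+\lambda}L)$ for some $\lambda>0$, and the loss is confined to the critical times. The loss is real: at a pinch-off with $\beta^+=1$ and large $\beta^-$, the order is at most $3/2+C/\sqrt{\beta^-}$.
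\end{itemize}
Thus the exponent $3/2$ of \cite{ZZH} is not optimal on a smooth stationary interface, but it is the best exponent valid for all planar changes of topology and all contrasts.

There are two main difficulties. First, the curvature and speed of $\Gamma(t)$ are unbounded at a critical point. We use the De Giorgi--Nash theorem to show that second derivatives remain square integrable. Second, the discrete space changes at every step, which obstructs the usual weighted argument \cite{NS} for small $\Delta t$. We replace multiplication by the weight with a positive self-adjoint operator that preserves every enriched space.

Section 2 treats optimality conditions and regularity. Section 3 introduces the discretization and proves bulk estimates. Section 4 contains the trace estimate and the main theorem, and Section 5 the pinch-off example.

\section{\bf Optimality system}
We write $\|\cdot\|_E$ for the $L^2$ norm on $E$ and $\|\cdot\|=\|\cdot\|_Q$. The inner products on $\Omega$, $Q$ and $\Sigma$ are $(\cdot,\cdot)$, $(\cdot,\cdot)_Q$ and $\langle\cdot,\cdot\rangle$. We put $a(t;v,w)=(\beta(t)\nabla v,\nabla w)$. The notation $A\lesssim B$ means $A\le CB$. Constants may depend on $\Omega,T,\varphi,\beta^\pm$ and the mesh regularity. In statements about the optimal solution they may also depend on $\alpha$ and the data. They never depend on $h$, $\Delta t$ or the position of $\Sigma$ relative to the mesh.

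Distances between points $X=(x,t)$ are parabolic: $\max\{|x-x'|,|t-t'|^{1/2}\}$. Let $Q_r(X)$ and $S_r$ be the parts of $Q$ within distance $r$ of $X$ and of $\Sigma$. For $I\subset[0,T]$ let $\Sigma_I=\Sigma\cap\{t\in I\}$. Let $\rho$ be the minimum of $1$ and the distance to the critical points.

Place a critical point at the origin. On $\Sigma$ near it, (A1) gives $|t|\lesssim|x|^2$, and hence $|\nabla\varphi|\simeq|x|\simeq\rho$. So for every noncritical $X\in\Sigma$, the function
$$(\xi,s)\mapsto\rho^{-2}\varphi(x+\rho\xi,t+\rho^2s),\qquad\rho=\rho(X),$$
has uniformly bounded derivatives of each order on the unit cylinder, and its gradient at the origin has size $\simeq1$. There is therefore $c_0>0$ such that $\Sigma$ is a uniformly smooth graph in the rescaled cylinder $Q_{c_0\rho}(X)$. We call this a \emph{graph cylinder}. In it the signed distance $b(\cdot,t)$ to $\Gamma(t)$, positive in $\Omega^+(t)$, satisfies
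\begin{equation}\label{b}
|\nabla^2b|+|b_t|+\rho|\nabla b_t|\lesssim\rho^{-1}.
\end{equation}

\begin{lem}\label{geo}
Uniformly in $t$, the area of $\Gamma(t)$ in a ball of radius $r$ is $O(r^{d-1})$, and
\begin{gather}
\int_{\Gamma(t)}|v|\lesssim\int_\Omega|\nabla v|,\qquad\|v\|^2_{\Gamma(t)}\lesssim\|v\|_\Omega\|\nabla v\|_\Omega\qquad(v\in H_0^1(\Omega)),\label{trace}\\
|S_r\cap\{R\le\rho\le2R\}|\lesssim R^{d+1}\min\{r,R\}.\label{vol}
\end{gather}
If $w$ is $H^1$ on each side of $\Gamma(t)$, then
\begin{equation}\label{strip}
\int_{\{x:(x,t)\in S_r\}}w^2\lesssim r\int_{\Omega\setminus\Gamma(t)}\big(|w||\nabla w|+\rho^{-1}w^2\big).
\end{equation}
\end{lem}
\begin{proof}
A bounded number of graph cylinders cover $\Sigma\cap\{R\le\rho\le2R\}$. A ball of radius $r$ that meets $\Gamma(t)$ either lies in one graph cylinder or lies in $\{\rho\lesssim r\}$. In the second case we sum $R^{d-1}$ over dyadic $R\lesssim r$. This proves the area bound. Every measure with this growth satisfies the first inequality in \eqref{trace}, by \cite{MZ}. Applying it to $v^2$ gives the second.

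On $\{\rho\le Cr\}$, both \eqref{vol} and \eqref{strip} are trivial. On the rest of $S_r$, \eqref{b} gives $|b|\le2r$ if $C$ is large, and \eqref{vol} follows. For \eqref{strip}, bound $w^2$ by the fundamental theorem of calculus on one-sided normal segments of length $\simeq\rho$, and integrate.
\end{proof}
Cutoff functions give the usual scaled local versions of \eqref{trace}. By \eqref{trace} and the Hahn--Banach theorem, a bounded surface source $g\delta_\Sigma$ equals $\nabla\cdot\mathbf F$ with $\|\mathbf F\|_\infty\lesssim\|g\|_\infty$.

Consider the weak problem
\begin{equation}\label{weak}
(y_t,v)+a(t;y,v)=(f,v)+\int_{\Gamma(t)}gv\quad\forall v\in H_0^1(\Omega),\qquad y(0)=y_0 .
\end{equation}
By \eqref{trace}, it has a unique energy solution for $L^2$ data. With the Hessian taken in $Q\setminus\Sigma$, define
$$M_y=|y_t|+|\nabla^2y|+\rho^{-1}|\nabla y|,\qquad\W=\{y\in H^1(Q)\cap L^2(0,T;H_0^1(\Omega)):M_y\in L^2(Q)\}.$$
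Let $\W_0$ consist of those $y\in\W$ with $[\beta\partial_{\mathbf n}y]=0$. We use three classical facts about \eqref{weak}.
\begin{itemize}
\item[(F1)] If $f\in L^\infty(0,T;L^2(\Omega))$, $g$ is bounded and $y_0\in H_0^1(\Omega)$ is H\"older continuous, then $y$ is H\"older continuous on $\overline Q$. There is $\lambda_0>0$ such that, if $f=g=0$ in an interior cylinder $Q_r(X)$, then
$$\|\nabla y\|^2_{Q_s(X)}\lesssim(s/r)^{d+2\lambda_0}\|\nabla y\|^2_{Q_r(X)}\qquad(s\le r).$$
\item[(F2)] If $r\le c\rho(X)$ with $c$ small, then
$$\|M_y\|_{Q_r(X)}\lesssim\big\|r^{-2}|y|+|f|+r^{-1}|g|+|\nabla g|+r|g_t|\big\|_{Q_{2r}(X)}+r^{-1}\|y_0\|_{H^1}.$$
The last term is present only if $Q_{2r}(X)$ reaches $t=0$.
\item[(F3)] Suppose in addition that $g=0$ and that $Q_{2r}(X)$ reaches neither $t=0$ nor $\partial\Omega$. Then $M_y\lesssim r^{-2}\operatorname{osc}_{Q_{2r}(X)}y+\|f\|_*$ in $Q_r(X)$, where $\|f\|_*$ is a piecewise H\"older norm.
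\end{itemize}
Fact (F1) is De Giorgi--Nash theory combined with the Caccioppoli and Poincar\'e inequalities \cite[Chapter III]{LSU}. It uses only that $\beta$ is measurable and bounded above and below. Facts (F2) and (F3) are the local $L^2$ and Schauder estimates for a smooth interface, applied after rescaling. Indeed, flattening and reflection give a parabolic system with complementing boundary conditions; see \cite[Chapter III, \S13 and Chapter VII]{LSU} and \cite[Section 6.5]{PS}. Near $\partial\Omega$, (F2) uses $H^2$ regularity on convex domains. All statements have time-reversed versions, since (A1) is invariant under time reversal.

\begin{lem}\label{reg}
\textup{(i)} If $f\in L^2(Q)$, $g\in H^1(Q)\cap L^\infty(Q)$ and $y_0\in H_0^1(\Omega)$, then the solution of \eqref{weak} lies in $\W$ and
$$\|M_y\|\lesssim\|f\|+\|g\|_{H^1(Q)}+\|g\|_\infty+\|y_0\|_{H^1}.$$
\textup{(ii)} If $y_0=0$, $r\le1$ and $f=g=0$ in $Q_{2r}(X)$, then $\|M_y\|_{Q_r(X)}\lesssim r^{-2}\|y\|_{Q_{2r}(X)}$.
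\end{lem}
\begin{proof}
Place a critical point at the origin, and put $\Phi(r)=r^{-2}\|\nabla y\|^2_{Q_r}$ for small $r$. In $Q_r$ write $y=y_1+y_2$, where $y_2$ has the same sources as $y$ and vanishes on the parabolic boundary. On $H_0^1(B_r)$ we have $\int|x|^{-1}v^2\lesssim r\int|\nabla v|^2$. The energy estimate therefore gives
$$\|\nabla y_2\|_{Q_r}^2\lesssim r\int_{Q_r}\rho f^2+r^{d+2}\|g\|^2_\infty.$$
Applying (F1) to $y_1$, we obtain for $0<\theta<1$
$$\Phi(\theta r)\le C\theta^{d-2+2\lambda_0}\Phi(r)+C\theta^{-2}\Big(r^{-1}\int_{Q_r}\rho f^2+r^d\|g\|_\infty^2\Big).$$
Since $d\ge2$, we can fix $\theta$ so that the first coefficient is at most $1/2$. We sum over $r=\theta^ir_1$ and use $\sum_{r\ge\rho}\rho/r\lesssim1$. This yields
\begin{equation}\label{hardy}
\|\rho^{-1}\nabla y\|^2_{Q_{r_1}}\lesssim\Phi(r_1)+\|f\|^2_{Q_{r_1}}+\|g\|^2_{L^\infty(Q_{r_1})}.
\end{equation}

Cover the complement of the critical points by cylinders of radius $r\simeq c\rho$ with bounded overlap, and apply (F2) on each. Near a critical point we first subtract a constant $k$ from $y$. The Poincar\'e inequality for solutions reads
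$$\inf_k\|y-k\|_{Q_{2r}}\lesssim r\|\nabla y\|_{Q_{2r}}+r\|\mathbf F\|_{Q_{2r}}+r^2\|f\|_{Q_{2r}}.$$
There are boundedly many cylinders of each dyadic size. Summing squares and using \eqref{hardy} and the energy estimate proves (i).

For (ii), a covering by smaller cylinders reduces the claim either to (F2) or to a small cylinder centered at a critical point. In the latter case the argument above bounds $\|M_y\|^2_{Q_r}$ by $C\Phi(3r/2)$, and the Caccioppoli inequality finishes the proof.
\end{proof}

The reduced functional is continuous, coercive and strictly convex. Hence \eqref{cost}--\eqref{state} has a unique solution $(\overline y,\overline u)$. As usual \cite{Lions}, it is characterized by the state equation together with
\begin{gather}
-(\overline p_t,v)+a(t;\overline p,v)=(\overline y-y_d,v)\quad\forall v\in H^1_0(\Omega),\qquad\overline p(T)=0,\label{adj}\\
\overline u=P_{U_{ad}}(-\overline p|_\Sigma/\alpha),\label{proj}
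\end{gather}
where $P_{U_{ad}}$ is the pointwise projection onto $[u_a,u_b]$.

\begin{lem}\label{optreg}
The functions $\overline y\in\W$ and $\overline p\in\W_0$ are H\"older continuous. Let $\lambda\in(0,1)$ be a parabolic H\"older exponent of $\overline p$ near the critical points. Then, for some $r_0>0$,
\begin{equation}\label{Mp}
M_{\overline p}\lesssim\rho^{\lambda-2}\quad\text{in }S_{r_0}.
\end{equation}
There is an absolute constant $\delta_0>0$ such that $\lambda=3/4$ is admissible if $|\beta^-/\beta^+-1|\le\delta_0$.
\end{lem}
\begin{proof}
We have $\overline y-y_d\in L^\infty(0,T;L^2(\Omega))$. By (F1) and Lemma \ref{reg}, $\overline p$ is H\"older continuous and lies in $\W_0$. By \eqref{proj}, $g+\overline u$ is the trace of a function in $H^1(Q)\cap L^\infty(Q)$. So $\overline y$ is H\"older continuous and lies in $\W$.

Now apply (F3) to \eqref{adj} with $r=c\min\{\rho,\sqrt{T-t}\}$. Near a critical point the oscillation of $\overline p$ is $O(r^\lambda)$. Near $t=T$ it is $O(r^2)$, because $|\overline p|\lesssim T-t$ by the maximum principle. This proves \eqref{Mp}.

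For the last claim, rescale time so that $\beta^+=1$. On an interior cylinder $Q_r$, compare $\overline p$ with the solution of the backward heat equation that has the same parabolic boundary values. This gives
$$\|\nabla\overline p\|^2_{Q_s}\le C\big((s/r)^{d+2}+\delta_0^2\big)\|\nabla\overline p\|^2_{Q_r}+C'r^{d+4},$$
with $C$ absolute. For small $\delta_0$, iteration gives $\|\nabla\overline p\|_{Q_s}^2\lesssim s^{d+3/2}$. The Poincar\'e inequality for solutions and Campanato's criterion give the exponent $3/4$.
\end{proof}

\section{\bf The Discretization of the Optimal Control Problem}
Fix a conforming, shape-regular, quasi-uniform simplicial mesh of $\Omega$ with maximal diameter $h$. Let $x_i$ be its nodes, $\phi_i$ the linear nodal basis, $\Ih$ the nodal interpolant, and $V_h\subset H_0^1(\Omega)$ the linear finite element space. Let $t_n=n\Delta t$, $N\Delta t=T$ and $I_n=(t_{n-1},t_n]$. From now on $\eps\le\eps_0$, with $\eps_0$ sufficiently small.

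On $I_n$ the geometry is frozen at $t_n^*=t_n$. Time reversal exchanges the endpoints, so the proofs in this section also allow the choice $t_n^*=t_{n-1}$ for all $n$.

\subsection{The stable generalized finite element method}
As in \cite{ZZL,ZZH}, let $D(x,t)=\dist(x,\Gamma(t))$ in $\Omega^+(t)$ and $D=0$ elsewhere. Set $D(\cdot,t)=0$ if $\Gamma(t)$ is empty. Call a node \emph{cut at step $n$} if it belongs to an element that meets $\Gamma(t_n^*)$. Let $I^n_{enr}$ index the nodes that are cut at some step $n'$ with $|n-n'|\Delta t<h^2$. Define
$$\Psi^n=D(t_n^*)-\Ih D(t_n^*),\qquad\mathbb S_h^n=V_h+\operatorname{span}\{\phi_i\Psi^n:i\in I^n_{enr}\}.$$
If $\Delta t\ge h^2$ or the interface is stationary, this is the usual SGFEM space. We never need the spanning functions to be independent.

A \emph{step function} $V$ takes a value $V^n\in H_0^1(\Omega)$ on each $I_n$. Let $\mathbb V_h$ consist of the step functions with $V^n\in\mathbb S_h^n$. We put $\bar\partial V=(V^n-V^{n-1})/\Delta t$ on $I_n$ for $n\ge2$, and $\bar\partial V=0$ on $I_1$.

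We first approximate locally at a small scale $r$. Cover $\overline Q$ by cells $Q_r(X_k)$ whose centers are $cr$-separated. Take a subordinate smooth partition of unity $\chi_k\ge0$ with $r|\nabla\chi_k|+r^2|\nabla^2\chi_k|+r^2|\partial_t\chi_k|\lesssim1$. A cell is \emph{cut} if $\dist(X_k,\Sigma)\le5r$. A cut cell is \emph{regular} if $\rho(X_k)\ge C_0r$, and \emph{critical} otherwise. Here $C_0$ is so large that $Q_{100r}(X_k)$ lies in a graph cylinder for every regular cell. Put $Q_k^*=Q_{20r}(X_k)$ for cut cells and $Q_k^*=Q_{5r}(X_k)$ for the others.

\begin{lem}\label{local}
Let $y\in\W$, and let $m_k$ and $\nu_k$ be the root mean squares of $M_y$ and $|\nabla y|$ over $Q_{100r}(X_k)$. There are functions $q_k=l_k+c_kD$, with $l_k=l_k(x)$ affine and $c_k\in\mathbb R$, such that
\begin{equation}\label{BH}
\|y-q_k\|_{Q_k^*}+r\|\nabla(y-q_k)\|_{Q_k^*}\lesssim r^2\|M_y\|_{Q_{100r}(X_k)},\qquad|\nabla l_k|+|c_k|\lesssim\nu_k.
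\end{equation}
Moreover, $c_k=0$ unless the cell is regular, $q_k$ is constant on critical cells, and $\chi_kq_k=0$ on $\partial\Omega$. If $y\in\W_0$, then $|[\beta\partial_{\mathbf n}q_k]|\lesssim rm_k$ on $\Sigma\cap Q_k^*$.
\end{lem}
\begin{proof}
On an uncut cell, use the parabolic Bramble--Hilbert lemma, with $\nabla l_k$ the mean of $\nabla y$. If the cell meets a face of $\Omega$, the trace inequality shows that $l_k=O(r^2m_k)$ on the nearby part of the plane of that face. If there is one such face, subtract from $l_k$ its composition with the orthogonal projection onto that plane. If there are several, two are not parallel. Then $l_k=O(r^2m_k)$ on $Q_k^*$, and we replace $l_k$ by zero.

On a critical cell, take the mean of $y$. There $|\nabla y|\le\rho M_y\lesssim rM_y$, so the Poincar\'e inequality gives \eqref{BH}.

On a regular cell, flatten $\Sigma$ by $\xi=(x',b(x,t))$, where $x'$ are tangential coordinates at a nearby point of $\Sigma$. By \eqref{b}, the time derivative and the piecewise Hessian of the transformed function are bounded by $CM_y$. The Bramble--Hilbert lemma gives affine approximations $l^\pm(\xi)$ on the two half-cylinders. The two traces of $y$ agree, so $l^+-l^-$ equals $c_k\xi_d$ up to an affine function of size $O(r^2m_k)$. Replacing $b$ in $l^-$ by its spatial linearization at one point defines $l_k$. This changes values by $O(r^2\nu_k/\rho)$ and gradients by $O(r\nu_k/\rho)$. Since $\nu_k\lesssim\rho m_k$, we obtain \eqref{BH}.

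If $y\in\W_0$, the trace inequality for $\nabla(y-q_k)$ on each half-cylinder bounds the root mean square of $[\beta\partial_{\mathbf n}q_k]$ by $Crm_k$. By \eqref{b}, its oscillation is $O(r\nu_k/\rho)=O(rm_k)$. This gives the pointwise bound.
\end{proof}

Let $m_y(X)$ and $\nu_y(X)$ be the root mean squares of $M_y$ and $|\nabla y|$ over $Q_{C\eps}(X)$, and let $S=S_{C\eps}$. The constant $C$ in these definitions may increase a finite number of times. A positive weight $\omega$ is \emph{tame} if it varies by a bounded factor on every cylinder of radius $\eps$. Then $\|\omega m_y\|\lesssim\|\omega M_y\|$.

Let $\beta^*=\beta(t_n^*)$ on $I_n$. It agrees with $\beta$ outside
$$\E=\bigcup_n\{(x,t)\in\Omega\times I_n:\varphi(x,t)\varphi(x,t_n^*)\le0\}\subset S.$$
Put $\kappa=(\eps/(\rho+\eps))^{1/2}$ and $G_y=\eps m_y+\nu_y1_\E$. By \eqref{b}, each time section of $\E$ fills a fraction $O(\kappa^2)$ of any ball of radius $\eps$. Also $\kappa^2\nu_y\lesssim\eps m_y$. On such balls, therefore,
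\begin{equation}\label{dens}
\text{the mean of }G_y\text{ is }O(\eps m_y),\qquad\text{the root mean square of }\nu_y1_\E\text{ is }O(\kappa\nu_y).
\end{equation}
Apply \eqref{strip} to $w=(\rho+\eps)^{-1/2}|\nabla y|$. For $I\subset[0,T]$ this gives
\begin{equation}\label{knu}
\|\kappa\nu_y\|_{S\cap\{t\in I\}}\lesssim\eps\|M_y\|_{\{\dist(t,I)\le C\eps^2\}},\qquad\text{and hence}\quad\|G_y\|\lesssim\eps\|M_y\|.
\end{equation}

\begin{lem}\label{interp}
For $y\in\W$ there are a Lipschitz function $\tilde y$ vanishing on $\partial\Omega$ and a function $\Pi y\in\mathbb V_h$ with the following properties. On $I_n$ put $\tilde y^*=\tilde y(t_n^*)$ and $\eta=\eta^n=(\Pi y)^n-y(t_n)$. For tame $\omega$ and step functions $V$,
\begin{gather}
\|y-\tilde y\|_{Q_\eps(X)}+\eps\|\nabla(y-\tilde y)\|_{Q_\eps(X)}\lesssim\eps^2\|M_y\|_{Q_{C\eps}(X)},\label{Ia}\\
|\Pi y-\tilde y|+\eps|\nabla(\Pi y-\tilde y^*)|\lesssim\eps^2m_y,\qquad|\nabla(\tilde y^*-\tilde y)|+1_\E|\nabla\tilde y|\lesssim G_y,\label{Ib}\\
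\|\omega\eta\|+\eps\max_n\|\omega(t_n)\eta^n\|_\Omega+\eps^2\|\omega\bar\partial\Pi y\|\lesssim\eps^2\|\omega M_y\|,\label{Ic}\\
|(\bar\partial\eta,V)_Q|\lesssim\eps\|\omega M_y\|\,\|\omega^{-1}\nabla V\|.\label{Id}
\end{gather}
If $y\in\W_0$, then for all $t$ and $v\in H_0^1(\Omega)$,
\begin{equation}\label{Ie}
|a(t;\tilde y(t),v)|\lesssim\int_\Omega m_y(\cdot,t)\,(|v|+\eps|\nabla v|).
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: smoothing.} Take $r=\eps$ in Lemma \ref{local}, write $m=m_y$, and set $\tilde y=\sum\chi_kq_k$ and $c=\sum\chi_kc_k$. Then \eqref{Ia} follows from \eqref{BH}. By \eqref{b}, $|\partial_tq_k|+|\nabla^2q_k|\lesssim m$ off $\Sigma$. On each side of $\Sigma$, the function $q_k$ differs from an affine function by $O(\eps^2m)$, with gradient error $O(\eps m)$.

Let $\dist(X_j,X_k)\le4\eps$. From \eqref{BH} and the equivalence of norms on affine functions,
$$|q_k-q_j|+\eps|\nabla(q_k-q_j)|\lesssim\eps^2m\quad\text{on }Q_\eps(X_k),$$
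and $|c_k-c_j|\lesssim\eps m$ if both cells are cut. Indeed, if one cell is uncut, then $Q_\eps(X_k)$ lies on one side of $\Sigma$. If both are cut and one is regular, then $Q_j^*\cap Q_k^*$ contains a cylinder of radius $\simeq\eps$ on each side. If both are critical, both functions are constant.

Since $\tilde y-q_j=\sum\chi_k(q_k-q_j)$, we obtain on $Q_{3\eps}(X_j)\setminus\Sigma$
\begin{equation}\label{yq}
|\tilde y-q_j|+\eps|\nabla(\tilde y-q_j)|+\eps^2\big(|\tilde y_t|+|\nabla^2\tilde y|\big)\lesssim\eps^2m.
\end{equation}
Near a regular cell, $|\nabla D(t)-\nabla D(t_n^*)|\lesssim\eps^2/\rho^2+1_\E$ for $t\in I_n$. This gives the second estimate in \eqref{Ib}. If $y\in\W_0$, then $|[\beta\partial_{\mathbf n}\tilde y]|\lesssim\eps m$. Integration by parts and the local form of the first inequality in \eqref{trace} give \eqref{Ie}.

\emph{Step 2: interpolation.} Let $\theta^n$ be the piecewise linear function with
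$$\theta^n(x_i)=\max\{(1-|n-n'|\Delta t/h^2)_+:x_i\text{ is cut at step }n'\},$$
where $\max\emptyset=0$. It equals one on elements that meet $\Gamma(t_n^*)$ and vanishes at nodes outside $I_{enr}^n$. Also $|\bar\partial\theta|\le\min\{h^{-2},\Delta t^{-1}\}\lesssim\eps^{-2}$. Evaluating at $t_n^*$, define
$$\hat y^n=\Ih\tilde y+\Ih(\theta^nc)\Psi^n\in\mathbb S_h^n.$$
On the cell $Q_\eps(X_j)$ we have
\begin{equation}\label{three}
\hat y^n-q_j(t_n^*)=\Ih(\tilde y-q_j)+\Ih\big(\theta^n(c-c_j)\big)\Psi^n+c_j(\theta^n-1)\Psi^n .
\end{equation}
We claim that each term $H$ on the right satisfies $|H|+\eps|\nabla H|+\eps^2|\bar\partial H|\lesssim\eps^2m$. For the first term this follows from \eqref{yq}. The other two vanish unless the center of a regular cell is within $4\eps$ of $X_j$. In that case
$$|\Psi^n|+h|\nabla\Psi^n|\lesssim h,\qquad|\bar\partial\Psi|\lesssim\rho^{-1}\lesssim\eps^{-1}.$$

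An enriched node is within $\eps$ of $\Sigma$, so only cut cells contribute to $c$ there at this and the adjacent steps. Thus the nodal values of $\theta(c-c_j)$ are $O(\eps m)$, and their difference quotients in time are $O(m/\eps)$. This proves the claim for the second term.

The third term vanishes on elements that meet $\Gamma(t_n^*)$. On the other elements $|\Psi^n|+h|\nabla\Psi^n|\lesssim h^2/\rho$, while $|c_j|\lesssim\rho m$. This bounds its value and gradient. Its time difference vanishes on elements that meet the interface at both times. On any other element we apply the product rule with $\Psi$ taken at a time when the element misses the interface. This gives $|\bar\partial H|\lesssim\rho m(h^{-2}h^2/\rho+1/\rho)\lesssim m$, and the claim follows.

\emph{Step 3: correction of local means.} Let $\zeta_j\ge0$ be a smooth partition of unity on $\mathbb R^d$ formed by translates of one function. Take its scale to be a large multiple of $\eps$, so that $\int\Ih\zeta_j\simeq\eps^d$ when $\operatorname{supp}\zeta_j\subset\Omega$. Summing over these $j$ only, put
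$$\mu_j=\frac{\Ih\zeta_j}{\int\Ih\zeta_j},\qquad Kv=\sum_j(v,\zeta_j)\mu_j\in V_h,\qquad K^*v=\sum_j(v,\mu_j)\zeta_j.$$
Then $|Kv|+\eps|\nabla Kv|$ is bounded by a constant times the local mean of $|v|$. For $v\in H_0^1(\Omega)$, extended by zero, the Poincar\'e and Friedrichs inequalities give, for $q=1,2$,
\begin{equation}\label{K}
\|v-K^*v\|_{L^q(B_\eps)}\lesssim\eps\|\nabla v\|_{L^q(B_{C\eps})},\qquad\sup_{B_\eps}|\nabla K^*v|\lesssim\eps^{-d}\|\nabla v\|_{L^1(B_{C\eps})}.
\end{equation}
Define $(\Pi y)^n=\hat y^n-K\hat\eta^n$ with $\hat\eta^n=\hat y^n-y(t_n)$, so that $\eta=(1-K)\hat\eta$.

On cylinders of radius $\eps$, the function $y-\tilde y$ has root mean square $O(\eps^2m)$, and its time derivative has root mean square $O(m)$. Hence every time section has root mean square $O(\eps^2m)$. By Step 2 the same holds for $\hat\eta^n$, and $\|\omega\bar\partial\hat y\|+\|\omega\bar\partial\hat\eta\|\lesssim\|\omega M_y\|$. This proves \eqref{Ic} and the first estimate in \eqref{Ib}. Finally, $(\bar\partial\eta,V)_Q=(\bar\partial\hat\eta,V-K^*V)_Q$, so \eqref{K} gives \eqref{Id}.
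\end{proof}

\subsection{Fully discrete approximation of the control problem}
For step functions, with the convention $W^0=0$, let
$$B(W,V)=\sum_{n=1}^N\big[(W^n-W^{n-1},V^n)+\Delta t\,a(t_n^*;W^n,V^n)\big].$$
The backward Euler approximation of \eqref{weak} is the function $Y\in\mathbb V_h$ with
\begin{equation}\label{BE}
B(Y,V)=(y_0,V^1)+(f,V)_Q+\langle g,V\rangle\qquad\forall V\in\mathbb V_h.
\end{equation}
We put $\tn V_\omega=\max_n\|\omega(t_n)V^n\|_\Omega+\|\omega\nabla V\|$. If the solution $y$ of \eqref{weak} lies in $\W$, then $B(\Pi y-Y,V)=\R_y(V)$ for $V\in\mathbb V_h$, where
$$\R_y(V)=(\eta^1,V^1)+(\bar\partial\eta,V)_Q+(\beta^*\nabla\Pi y-\beta\nabla y,\nabla V)_Q.$$

By the \emph{backward solution} with source $\psi\in L^2(Q)$ we mean the solution $z\in\W_0$ of \eqref{adj} with right-hand side $\psi$. Its discrete approximation $Z\in\mathbb V_h$ solves $B(V,Z)=(\psi,V)_Q$. Summation by parts shows that this is \eqref{BE} in reversed time. We write $\Pi^*$ for the time-reversed version of $\Pi$, and
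$$\R_z^*(V)=B(V,\Pi^*z)-(\psi,V)_Q$$
for the corresponding residual. Every result for the forward scheme applies to the backward one.

\begin{lem}\label{cons}
Suppose that $y\in\W$ and $\omega=1$, or that $y\in\W_0$ and $\omega$ is tame. Then
\begin{equation}\label{R1}
|\R_y(V)|\lesssim\eps\|\omega M_y\|\,\tn V_{1/\omega}.
\end{equation}
If also $z\in\W_0$ and $z(T)=0$, then
\begin{equation}\label{R2}
|\R_y(\Pi^*z)|\lesssim\eps^2\|\omega M_y\|\,\|\omega^{-1}M_z\|+\int_S(\eps m_y+\kappa\nu_y)\,\kappa\nu_z .
\end{equation}
\end{lem}
\begin{proof}
The first two terms of $\R_y(V)$ satisfy \eqref{R1} by \eqref{Ic} and \eqref{Id}. By \eqref{Ia} and \eqref{Ib}, the flux in the third term may be replaced by $F=\beta^*\nabla\tilde y^*-\beta\nabla\tilde y$, and $|F|\lesssim G_y$. For $\omega=1$ we conclude by \eqref{knu}.

For $y\in\W_0$, split $V=K^*V+(V-K^*V)$. For the first part use \eqref{dens} and the second estimate in \eqref{K}. For the second part apply \eqref{Ie} at the times $t_n^*$ and $t$, and then \eqref{K}. Both contributions are bounded by $C\eps\int_Qm_y|\nabla V|$. This proves \eqref{R1}.

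Now let $V=\Pi^*z$. The first two terms of $\R_y(V)$ add up to
$$\sum_{n<N}(\eta^n,V^n-V^{n+1})+(\eta^N,V^N).$$
By \eqref{Ic} in reversed time and $z(T)=0$, we have $\|\omega(T)^{-1}V^N\|_\Omega\lesssim\eps\|\omega^{-1}M_z\|$. Thus \eqref{Ic} bounds this expression by the first term in \eqref{R2}. The remaining term is
$$((\beta^*-\beta)\nabla\Pi y,\nabla V)_Q+(\beta\nabla(\Pi y-y),\nabla(V-\tilde z))_Q+(\beta\nabla(\Pi y-y),\nabla\tilde z)_Q.$$
Use \eqref{Ib} in the first two products and \eqref{Ie} for $z$ in the third. The sum is at most a constant times
$$\int_Q\big(G_y+|\nabla(y-\tilde y)|\big)\big(\eps m_z+\nu_z1_\E\big)+\int_Qm_z|\Pi y-y|.$$
We estimate on each cylinder of radius $\eps$, using \eqref{Ia}, \eqref{Ib} and \eqref{dens}. The terms containing $m_z$ contribute $C\eps^2\int_Qm_ym_z$. By the Cauchy--Schwarz inequality, the term containing $\nu_z1_\E$ contributes the integral in \eqref{R2}.
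\end{proof}

\begin{thm}\label{bulk}
Let the solution $y$ of \eqref{weak} lie in $\W$, and let $Y$ solve \eqref{BE}. Then
$$\|y-Y\|+\|\Pi y-Y\|+\eps\|\nabla(y-Y)\|+\eps^{1/2}\|y-Y\|_\Sigma\lesssim\eps^2\|M_y\|.$$
\end{thm}
\begin{proof}
Let $e=\Pi y-Y$. Test the error equation with $e$, set to zero after an arbitrary step. By \eqref{R1}, $\tn e_1\lesssim\eps\|M_y\|$. Let $z$ be the backward solution with source $e$. By Lemma \ref{cons}, \eqref{knu} and Lemma \ref{reg},
$$\|e\|^2=\R_y(\Pi^*z)-\R_z^*(e)\lesssim\eps^2\|M_y\|\,\|M_z\|\lesssim\eps^2\|M_y\|\,\|e\|.$$
The bulk bounds for $y-\Pi y$ follow from \eqref{Ia}, \eqref{Ib} and \eqref{knu}. The bound on $\Sigma$ follows from \eqref{trace}.
\end{proof}

Let $Y_h(u)$ solve \eqref{BE} with $g+u$ in place of $g$. The variationally discretized problem \cite{Hinze} is
\begin{equation}\label{dcost}
\min_{u\in U_{ad}}J(Y_h(u),u).
\end{equation}
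It has a unique solution $U_h$, with state $Y_h=Y_h(U_h)$. This solution is characterized by the existence of $P_h\in\mathbb V_h$ with
\begin{equation}\label{dopt}
B(V,P_h)=(Y_h-y_d,V)_Q\quad\forall V\in\mathbb V_h,\qquad U_h=P_{U_{ad}}(-P_h|_\Sigma/\alpha).
\end{equation}

\section{\bf Error Analysis of the Optimal Control Problem}
Theorem \ref{bulk} gives order $3/2$ on $\Sigma$. We improve this by duality. Fix a nonempty closed set $I\subset[0,T]$ and a functional $\ell(v)=\langle\mu,v\rangle$, where $\mu$ is supported in $\Sigma_I$ and $\|\mu\|_\Sigma=1$. Define $\sigma=\sigma_1+\sigma_2$ by
$$\sigma_1(x,t)=\inf_{(x',t')\in\Sigma}\big(|x-x'|+(|t-t'|+\eps^2)^{1/2}\big),\qquad\sigma_2(t)=(\dist(t,I)+\eps^2)^{1/2}.$$
Then $\sigma\ge\eps$, $|\nabla\sigma|\le1$ and $|\partial_t\sigma_i|\le1/\eps$. Moreover, $\sigma$ is Lipschitz in the parabolic distance, so $\sigma^{\pm1/2}$ are tame. No constant below depends on $I$ or $\mu$.

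\begin{lem}\label{dual}
There is $\psi\in L^2(Q)$ with $\|\psi\|\lesssim\eps^{-1/2}$ such that $\ell'=\ell-(\psi,\cdot)_Q$ satisfies
\begin{equation}\label{lp}
|\ell'(v)|\lesssim\big\|\eps^{-1/2}|v|+\eps^{1/2}|\nabla v|\big\|_{\{\sigma\le C\eps\}},\qquad|\ell'(w)|\lesssim\eps^{3/2}\|M_w\|
\end{equation}
for $v\in L^2(0,T;H_0^1(\Omega))$ and $w\in\W$. The backward solution $z$ with source $\psi$ satisfies
\begin{equation}\label{z}
\|\sigma^{1/2}M_z\|\lesssim L^{1/2},\qquad\|\nabla z\|_S\lesssim\eps^{1/2}L.
\end{equation}
\end{lem}
\begin{proof}
Use the cells of Lemma \ref{local} at each scale $r=2^i\eps$ up to a fixed small constant. On a regular cell, let $\pi_kv$ be the $L^2$ projection onto affine functions of $x$, taken over a cylinder of radius $\simeq r$ in $Q_k^*\cap Q^-$. On a critical cell, let $\pi_kv$ be the mean over $Q_k^*$. Summing over cut cells, define $\psi_r$ by
$$(\psi_r,v)_Q=\sum_k\ell(\chi_k\pi_kv).$$
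The part of $\Sigma$ in a cell has measure $O(r^{d+1})$. Hence $\|\psi_r\|\lesssim r^{-1/2}$, and $\psi_r$ is supported in $\{\sigma\le Cr\}$.

Let $q_k$ be the local approximation of $w\in\W$. On $\Sigma$ we have $\pi_kq_k=q_k$, so $w-\pi_kw=(1-\pi_k)(w-q_k)$ there. The local trace inequality and \eqref{BH} give
\begin{equation}\label{psir}
|\ell(w)-(\psi_r,w)_Q|\lesssim r^{3/2}\|M_w\|.
\end{equation}
Thus $\psi=\psi_\eps$ satisfies \eqref{lp}.

Write $z=\sum_rz_r$, where $z_r$ is the backward solution with source $\psi_r-\psi_{2r}$. At the largest scale we take $\psi_{2r}=0$. Lemma \ref{reg}(i), duality with \eqref{psir}, and the energy estimate give, in this order,
$$\|M_{z_r}\|\lesssim r^{-1/2},\qquad\|z_r\|\lesssim r^{3/2},\qquad\|\nabla z_r\|\lesssim r^{1/2}.$$
By \eqref{strip}, $\|\nabla z_r\|_S^2\lesssim\eps\|\nabla z_r\|\,\|M_{z_r}\|\lesssim\eps$. There are $O(L)$ scales, which proves the second bound in \eqref{z}.

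If $s\ge Cr$ with $C$ large, Lemma \ref{reg}(ii) gives $\|M_{z_r}\|_{\{s\le\sigma\le2s\}}\lesssim s^{-2}r^{3/2}$. Therefore
$$\|M_z\|_{\{s\le\sigma\le2s\}}\lesssim\sum_{r\le s/C}s^{-2}r^{3/2}+\sum_{r>s/C}r^{-1/2}\lesssim s^{-1/2}.$$
Summing over the $O(L)$ dyadic values of $s$ proves the first bound.
\end{proof}

Let $\PP$ be the $L^2(\Omega)$ projection onto the fixed space $V_h$. In place of multiplication by $\sigma(t_n)$ we use
$$A^nv=\PP\big(\sigma_1(t_n)\PP v\big)+\sigma_2(t_n)v .$$
This operator is self-adjoint and positive on all of $L^2(\Omega)$. It maps $\mathbb S_h^n$ into itself, and $A^n-A^{n+1}$ has norm $O(\Delta t/\eps)$.

\begin{lem}\label{comm}
For $v\in\mathbb S_h^n$, the function $E=A^nv-\sigma(t_n)v$ satisfies
$$\|E\|_\Omega\lesssim\eps\|v\|_\Omega,\qquad\|\nabla E\|_\Omega\lesssim\|v\|_\Omega+\eps\|\nabla v\|_\Omega .$$
\end{lem}
\begin{proof}
Write $s=\sigma_1(t_n)$, and take all norms over $\Omega$. Let $w\in V_h$. Subtracting a constant from $s$ on each element and using inverse estimates, we find $\|(1-\Ih)(sw)\|+h\|\nabla(1-\Ih)(sw)\|\lesssim h\|w\|$. Consequently,
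\begin{equation}\label{super}
\|(1-\PP)(sw)\|+h\|\nabla(1-\PP)(sw)\|\lesssim h\|w\|.
\end{equation}
Taking adjoints shows that $\PP s(1-\PP)$ has norm $O(h)$ on $L^2(\Omega)$.

The elements that carry an enrichment function lie in $\{s\le C\eps\}$. Take a cutoff $\chi$ that vanishes on them, equals one where $s\ge2C\eps$, and satisfies $|\nabla\chi|\lesssim1/\eps$. Put $v_0=\Ih(\chi v)$ and $v_1=v-v_0$. Since $v$ is linear on every element where $\chi\not\equiv0$, we have
$$\|v_0\|\lesssim\|v\|,\qquad\|\nabla v_0\|\lesssim\|\nabla v\|+\eps^{-1}\|v\|.$$
Also $s\lesssim\eps$ on the support of $v_1$. Now
$$E=-\PP s(1-\PP)v-(1-\PP)(sv_0)-(1-\PP)(sv_1).$$
For the first term use the adjoint bound and an inverse estimate in $V_h$. For the second use \eqref{super}. For the third use the $L^2$ and $H^1_0$ stability of $\PP$ on quasi-uniform meshes.
\end{proof}

\begin{lem}\label{weight}
Let $Z\in\mathbb V_h$ solve $B(V,Z)=\ell(V)$ for all $V\in\mathbb V_h$, and let $z$ be as in Lemma \ref{dual}. Then $\xi=\Pi^*z-Z$ satisfies $\tn\xi_{\sigma^{1/2}}\lesssim\eps L^{1/2}$.
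\end{lem}
\begin{proof}
The error equation is
\begin{equation}\label{xi}
B(V,\xi)=\R_z^*(V)-\ell'(V)\qquad\forall V\in\mathbb V_h.
\end{equation}
We first prove the unweighted bounds
\begin{equation}\label{unw}
\|\xi\|\lesssim\eps^{3/2},\qquad\tn\xi_1\lesssim\eps^{1/2}.
\end{equation}
Let $Z_0$ be the discrete approximation of $z$. Since $\|M_z\|\lesssim\eps^{-1/2}$, Theorem \ref{bulk} gives $\|\Pi^*z-Z_0\|\lesssim\eps^{3/2}$. Let $w$ and $W$ be the exact and discrete forward solutions with source $F\in L^2(Q)$ and all other data zero. By \eqref{lp}, Lemma \ref{reg} and Theorem \ref{bulk},
$$(F,Z-Z_0)_Q=\ell'(W)=\ell'(w)+\ell'(W-w)\lesssim\eps^{3/2}\|F\|.$$
This proves the first bound in \eqref{unw}. Next test \eqref{xi} with $\xi$, set to zero before an arbitrary step. By \eqref{R1} and \eqref{lp}, $\tn\xi_1^2\lesssim\eps^{1/2}\tn\xi_1+\eps$. This proves the second bound.

Now take $V^n=A^n\xi^n$ for $n\ge k$ and $V^n=0$ for $n<k$. Put $\xi^{N+1}=0$. Since $A^n$ is self-adjoint and positive on $L^2(\Omega)$,
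\begin{align*}
\sum_{n\ge k}(A^n\xi^n,\xi^n-\xi^{n+1})&\ge\frac12\sum_{n\ge k}\big[(A^n\xi^n,\xi^n)-(A^n\xi^{n+1},\xi^{n+1})\big]\\
&\ge\frac12(A^k\xi^k,\xi^k)-C\eps^{-1}\|\xi\|^2 .
\end{align*}
This step does not require $\xi^{n+1}\in\mathbb S_h^n$. By Lemma \ref{comm} and $|\nabla\sigma|\le1$,
\begin{align*}
B(V,\xi)\ge{}&c\|\sigma(t_k)^{1/2}\xi^k\|_\Omega^2+c\|\sigma^{1/2}\nabla\xi\|^2_{\{t>t_{k-1}\}}\\
&-C\big(\eps^{-1}\|\xi\|^2+\|\xi\|\,\|\nabla\xi\|+\eps\tn\xi_1^2\big).
\end{align*}
The last bracket is $O(\eps^2)$ by \eqref{unw}.

Write $H=\tn\xi_{\sigma^{1/2}}$. Lemma \ref{comm}, \eqref{lp} and \eqref{unw} also give
$$\tn V_{\sigma^{-1/2}}\lesssim H+\eps^{-1/2}\big(\|\xi\|+\eps\tn\xi_1\big)\lesssim H+\eps,\qquad|\ell'(V)|\lesssim\eps^{1/2}\big(\|\xi\|+\eps\|\nabla\xi\|\big)\lesssim\eps^2.$$
Insert these bounds in \eqref{xi}, use \eqref{R1} and \eqref{z}, and maximize over $k$. We obtain $H^2\lesssim\eps L^{1/2}(H+\eps)+\eps^2$, which proves the lemma.
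\end{proof}

\begin{thm}\label{tr}
Let $y\in\W_0$ solve \eqref{weak} with $g=0$, and let $Y$ solve \eqref{BE}. For $0<R\le1$ put
$$\mathcal N=\sup_{r\ge\eps}r^{-1/2}\|M_y\|_{S_r\cap\{\dist(t,I)\le R^2\}}+R^{-1/2}\|M_y\|.$$
Then $\|y-Y\|_{\Sigma_I}\lesssim\eps^2L\,\mathcal N$.
\end{thm}
\begin{proof}
If $R\le C\eps$, this follows from Theorem \ref{bulk}. So let $R/\eps$ be large. By \eqref{Ia}, \eqref{Ib} and the local trace inequality, $\|y-\Pi y\|_{\Sigma_I}\lesssim\eps^2\mathcal N$. With the notation of Lemma \ref{weight},
$$\ell(\Pi y-Y)=B(\Pi y-Y,Z)=\R_y(\Pi^*z)-\R_y(\xi).$$

Where $\dist(t,I)>R^2$, we have $\sigma\ge R$. On the rest of $Q$ we decompose dyadically in $\sigma_1$. This gives $\|\sigma^{-1/2}M_y\|\lesssim L^{1/2}\mathcal N$. Apply Lemma \ref{cons} with $\omega=\sigma^{-1/2}$. By Lemma \ref{weight} and \eqref{z},
$$|\ell(\Pi y-Y)|\lesssim\eps^2L\,\mathcal N+\int_S(\eps m_y+\kappa\nu_y)\kappa\nu_z .$$

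The integrand is $O(\eps m_y\nu_z)$. By \eqref{z}, the part of $S$ where $\dist(t,I)\le R^2/2$ contributes at most
$$C\eps\cdot\eps^{1/2}\mathcal N\cdot\eps^{1/2}L.$$
By \eqref{knu} and \eqref{z}, the rest contributes at most
$$C\eps^2\|M_y\|\,\|M_z\|_{\{\dist(t,I)\ge R^2/4\}}\lesssim\eps^2L^{1/2}R^{-1/2}\|M_y\|.$$
Taking the supremum over $\mu$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\eps=h+\sqrt{\Delta t}\le\eps_0$. Let $(\overline u,\overline y,\overline p)$ solve the continuous problem, and let $(U_h,Y_h,P_h)$ solve \eqref{dcost}--\eqref{dopt}.
\begin{itemize}
\item[\textup{(i)}] For $d=2,3$ and all $\beta^\pm>0$,
$$\|\overline y-Y_h\|_{L^2(Q)}+\|\overline p-P_h\|_{L^2(Q)}+\|\overline u-U_h\|_{L^1(\Sigma)}\lesssim(h^2+\Delta t)\,|\log\eps|.$$
If $0<R\le1$ and $I$ has distance at least $R^2$ from the critical times, then
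$$\|\overline u-U_h\|_{L^2(\Sigma_I)}\lesssim R^{-1/2}(h^2+\Delta t)\,|\log\eps|.$$
\item[\textup{(ii)}] If $d=3$, or there is no critical point, or $|\beta^-/\beta^+-1|\le\delta_0$, then
$$\|\overline u-U_h\|_{L^2(\Sigma)}\lesssim(h^2+\Delta t)\,|\log\eps|.$$
\item[\textup{(iii)}] If $d=2$ and $\lambda\in(0,1/2)$ is an exponent as in Lemma \ref{optreg}, then
$$\|\overline u-U_h\|_{L^2(\Sigma)}\lesssim\eps^{3/2+\lambda}\,|\log\eps|.$$
\end{itemize}
\end{thm}
\begin{proof}
Let $\hat P$ be the discrete backward solution with source $\overline y-y_d$, and put $\hat u=P_{U_{ad}}(-\hat P|_\Sigma/\alpha)$. Then $|\overline u-\hat u|\le|\overline p-\hat P|/\alpha$ on $\Sigma$.

\emph{Step 1: the error of $\hat u$.} For $r\le r_0$, \eqref{Mp} and \eqref{vol} give
\begin{equation}\label{sum}
r^{-1}\|M_{\overline p}\|^2_{S_r}\lesssim\sum_s s^{2\lambda+d-3}\min\{1,s/r\},
\end{equation}
where $s\le1$ runs over the dyadic sizes of $\rho$. In each case of (ii) this sum is bounded. In case (iii) it is $O(r^{2\lambda-1})$. The time-reversed Theorem \ref{tr}, with $I=[0,T]$ and $R=1$, shows that $\overline u-\hat u$ satisfies (ii) and (iii).

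Suppose that $I$ has distance at least $R^2$ from the critical times. On $\{\dist(t,I)\le R^2/4\}$ only the sizes $s\gtrsim R$ occur in \eqref{sum}, and their sum is $O(1/R)$. Theorem \ref{tr}, with $R/2$ in place of $R$, gives
\begin{equation}\label{loc}
\|\overline u-\hat u\|_{\Sigma_I}\lesssim R^{-1/2}\eps^2L.
\end{equation}
Let $\mathcal T$ be the set of critical times. For $R=2^i\eps\le2$ define
$$I(R)=\{t\in[0,T]:R\le\eps+\min\{1,\dist(t,\mathcal T)^{1/2}\}\le2R\}.$$
These sets cover $[0,T]$, and $|I(R)|\lesssim R^2$. Estimate \eqref{loc} holds on each of them; for $R=\eps$ it follows from Theorem \ref{bulk}. By the Cauchy--Schwarz inequality,
$$\|\overline u-\hat u\|_{L^1(\Sigma)}\lesssim\eps^2L\sum_RR^{1/2}\lesssim\eps^2L.$$

\emph{Step 2: the state generated by $\hat u$.} Let $w$ and $W$ be the exact and discrete backward solutions with a source $F$, $\|F\|=1$. Both are bounded in $L^\infty(0,T;L^2(\Omega))$, so their norms on $\Omega\times I(R)$ are $O(R)$. Testing the equation with $w$ and using Lemma \ref{reg} gives
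$$\|\nabla w\|^2_{\Omega\times I(R)}\lesssim(\|F\|+\|w_t\|)\,\|w\|_{\Omega\times I(R)}\lesssim R.$$
By Theorem \ref{bulk}, the same bound holds for $W$. Hence \eqref{trace} gives $\|W\|_{\Sigma_{I(R)}}\lesssim R^{3/4}$, and
$$(Y_h(\overline u)-Y_h(\hat u),F)_Q=\langle\overline u-\hat u,W\rangle\lesssim\eps^2L\sum_RR^{1/4}\lesssim\eps^2L.$$
Together with Theorem \ref{bulk} for $\overline y$, this gives $\|\overline y-Y_h(\hat u)\|\lesssim\eps^2L$.

\emph{Step 3: comparison with $U_h$.} Add the variational inequalities for the two projections that define $U_h$ and $\hat u$. Using the discrete state and adjoint equations, we obtain
\begin{align*}
\alpha\|U_h-\hat u\|_\Sigma^2&\le-\langle P_h-\hat P,U_h-\hat u\rangle=-(Y_h-\overline y,\,Y_h-Y_h(\hat u))_Q\\
&\le-\tfrac12\|\overline y-Y_h\|^2+\tfrac12\|\overline y-Y_h(\hat u)\|^2 .
\end{align*}
Therefore $\|U_h-\hat u\|_\Sigma+\|\overline y-Y_h\|\lesssim\eps^2L$. With Step 1, this proves all the control estimates. Finally, $\|P_h-\hat P\|\lesssim\|\overline y-Y_h\|$ by the discrete energy estimate, and $\|\overline p-\hat P\|\lesssim\eps^2$ by Theorem \ref{bulk}.
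\end{proof}

\begin{rem}
For a stationary interface in the plane, our scheme differs from that of \cite{ZZH} only in the initial value, which is an elliptic projection there. Changing the initial value by $O(h^2)$ in $L^2(\Omega)$ changes $Y_h(\overline u)$ by $O(h^2)$ and affects no other part of the proof. So for smooth interfaces, data as in \textup{(A2)} and an initial projection error $O(h^2)$, Theorem \ref{main}\textup{(ii)} gives the orders observed in \cite{ZZH}, up to one logarithm.
\end{rem}

\section{\bf An example}
We show that the loss of order in the plane belongs to the method and not only to our proof. The mechanism is a parabolic analogue of Kellogg's checkerboard singularity \cite{Kellogg}.

Let $\Omega=(-3,3)^2$, $T=1$, $\alpha=1$ and $\beta^+=1$. Choose a smooth even function $\mathcal V\ge-4$ with $\mathcal V(x_1)=-x_1^2$ on $[-1,1]$ and $\mathcal V(3)=1$, such that $\mathcal V'$ has exactly one zero in $(1,3]$. Put
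$$\varphi(x,t)=\mathcal V(x_1)+x_2^2+t-\tfrac12 .$$
Then (A1) holds. The only critical point is $x=0$, $t=1/2$, where the dumbbell $\Omega^-(t)$ splits in two.

We take $f=g=0$, $y_0=0$ and no control constraints. Let $\overline p$ be the backward solution with source $x_1$. Let $\overline u=-\overline p|_\Sigma$, let $\overline y$ be its state, and put $y_d=\overline y-x_1$. By (F1), assumption (A2) holds. By \eqref{adj} and \eqref{proj}, this triple is optimal.

\begin{lem}\label{barrier}
There is an absolute constant $C_*$ with the following property. If $0<\gamma<1/2$ and $\beta^-\ge C_*\gamma^{-2}$, then $|\overline p|\ge c|x|^\gamma$ on $\Sigma\cap\{t>1/2\}$ near the critical point, for some $c>0$.
\end{lem}
\begin{proof}
The function $\overline p$ is continuous and odd in $x_1$. By the strong maximum principle on the right half of $\Omega$, it is positive there for $t<1$. We construct a subsolution of $\mathcal L=-\partial_t-\nabla\cdot\beta\nabla$ in
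$$\mathcal O=\{x_1>0,\ |x|<1,\ 1/2<t<3/4\}.$$
In polar coordinates $(r,\vartheta)$ put
$$H=r^\gamma\cos\gamma\vartheta,\qquad s=-\frac{\varphi}{r^2}=\cos2\vartheta-\frac{t-1/2}{r^2},\qquad w=HF(s).$$
Here $F(s)=1$ for $s\ge0$ and $F(s)=(2e^{\Lambda s}-1)_+$ for $s<0$, with $\Lambda\ge2$. On the support of $w$ we have $s>-1/2$. Hence $|\vartheta|<\pi/3$, $t-1/2<3r^2/2$ and $H\ge r^\gamma/2$ there.

In $Q^-$ we have $w=H$, so $\mathcal Lw=0$. In $Q^+\cap\{w>0\}$,
$$r^2|\nabla s|^2=4\big((\cos2\vartheta-s)^2+\sin^22\vartheta\big)\ge4(1-|s|)^2\ge1,$$
while $r|\nabla s|+r^2|\Delta s|+r^2|s_t|\le C$. Since $F''=\Lambda F'$,
$$\mathcal Lw=-F'(s)\big(\Lambda H|\nabla s|^2+H(s_t+\Delta s)+2\nabla H\cdot\nabla s\big)\le0$$
once $\Lambda$ is a large absolute constant. Taking the positive part in $F$ preserves this inequality in the weak sense.

On $\Sigma\cap\mathcal O$ we have $|\vartheta|<\pi/4$ and $\mathbf n=(-\cos\vartheta,\sin\vartheta)$. Thus
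$$\partial_{\mathbf n}w^-=-\gamma r^{\gamma-1}\cos((2-\gamma)\vartheta)\le-\gamma\sin(\gamma\pi/4)\,r^{\gamma-1},\qquad|\partial_{\mathbf n}w^+|\le Cr^{\gamma-1}.$$
So the surface part $[\beta\partial_{\mathbf n}w]$ of $\mathcal Lw$ is nonpositive if $\beta^-\ge C_*\gamma^{-2}$.

On $x_1=0$ both $w$ and $\overline p$ vanish. On the boundary parts $|x|=1$ and $t=3/4$, the support of $w$ is a compact subset of $\{\overline p>0\}$. Hence $\overline p\ge cw$ on these parts for some $c>0$. The function $w$ is Lipschitz on $\mathcal O\cap\{t>t'\}$ for each $t'>1/2$, so the comparison principle gives $\overline p\ge cw$ in $\mathcal O$. Oddness gives the bound for $x_1<0$.
\end{proof}

\begin{thm}\label{lower}
In this example let $0<\gamma<1/2$ and $\beta^-\ge C_*\gamma^{-2}$. Divide $\Omega$ into $2^j\times2^j$ squares, cut them along parallel diagonals, and take $\Delta t=4^{-j}$. Then
$$\limsup_{j\to\infty}\eps^{-3/2-\delta}\|\overline u-U_h\|_{L^2(\Sigma)}=\infty\qquad\text{for every }\delta>\gamma .$$
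\end{thm}
\begin{proof}
We may assume $\delta<1$. For small $r$ let
$$\Sigma^r=\Sigma\cap\{t>1/2,\ |x|<r\},\qquad\Theta_v(r)=r^{-3/2}\inf_{k\in\mathbb R}\|v-k\|_{\Sigma^r}.$$
The set $\Sigma^r$ is the graph $t=1/2+x_1^2-x_2^2$ over the double cone $\{|x_2|<|x_1|,\ |x|<r\}$, and $ds\,dt=2|x|\,dx$ on it. Since $\overline u$ is odd in $x_1$, the best constant for $\overline u$ is zero. Lemma \ref{barrier} therefore gives
\begin{equation}\label{low}
\Theta_{\overline u}(r)\ge cr^\gamma .
\end{equation}

Let $r=2^{-j}$. Then $\Sigma^r$ lies in the single time step $(1/2,1/2+\Delta t]$, on which $U_h=-P_h$ is a function of $x$. After the scaling $x\mapsto x/r$, the mesh and the frozen interface near the origin do not depend on $j$ for large $j$. So the rescaled $U_h$ belongs to a fixed finite-dimensional space of Lipschitz functions on the closed unit double cone.

On this space, the $L^2(|x|dx)$ distance to the constants controls $\sup|v(x)-v(0)|/|x|$, because both seminorms vanish exactly on the constants. Hence
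$$\Theta_{U_h}(\theta r)\le C\theta\,\Theta_{U_h}(r)\qquad(0<\theta<1),$$
with $C$ independent of $j$ and $\theta$.

If the theorem were false, the triangle inequality would give
$$\Theta_{\overline u}(\theta r)\le C\theta\,\Theta_{\overline u}(r)+C_\theta r^\delta$$
for all small dyadic $r$. Choose a dyadic $\theta$ with $C\theta\le\theta^\delta/2$ and iterate. Then $\Theta_{\overline u}(r)\lesssim r^\delta$ along a sequence $r\to0$, which contradicts \eqref{low}.
\end{proof}
In this example the state and adjoint state still converge at the rate $\eps^2L$, by Theorem \ref{main}(i).

\section{\bf Conclusion}
For prescribed smooth level sets with nondegenerate critical points, the SGFEM discretization of parabolic interface control has accuracy $(h^2+\Delta t)|\log\eps|$ for the state, the adjoint state and the control in $L^1$. In three dimensions the same is true for the control in $L^2$. In two dimensions a change of topology can bring that order arbitrarily close to $3/2$, but it does not reduce the order away from the critical times. We have not determined whether the logarithm is necessary, or the exact planar order for a given contrast. Quadrature errors and interfaces that depend on the solution are outside our analysis.

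\end{document}
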